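\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Truthful Two-round Auctions with a Common Value:\\ Revenue and Information in Every Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study truthful two-round auctions in which $\alpha$ finalists are drawn secretly and uniformly from the $\theta$ highest first-round bidders, and a random one of the $\beta$ highest finalists buys the item at the $(\beta+1)$-th highest final bid. The bidders have a common value and arbitrary information about it. Suppose there are $\theta$ bidders and bids are real numbers. For values in $[0,1]$, we prove that the largest gap between expected value and expected revenue, over all priors, information structures and Bayes--Nash equilibria, is $\Theta(1/(1+\sigma))$, where
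\[
\sigma^2=\frac{\beta(\alpha-\beta)(\theta-\alpha)}{\alpha(\theta-1)}.
\]
Thus these auctions guarantee the full surplus in the limit if and only if $\sigma\to\infty$. The auction with $\alpha=\theta/2$ and $\beta=\theta/4$ uses no knowledge of the value. Yet for every prior with finite mean, its loss is at most a constant times the loss that every mechanism must suffer on a worst-case information structure, plus an exponentially small fraction of the mean. Finally, for values in $[0,1]$, the condition $\sigma\to\infty$ makes the price converge to the value in every equilibrium, symmetric or not. This requires only that the bidders hold bounded, conditionally independent signals whose common mean is continuous and strictly increasing in the value, whatever else they know.
\end{abstract}

\section{Introduction}

An auction is expected both to raise revenue and to discover what an item is worth. Both tasks are hardest when the item has a common value and the seller does not know what the bidders know.

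Truthful auctions are the standard tool for private values~\cite{myerson}, but the familiar ones offer no protection here. In a second-price auction, one bidder may bid very high while the others bid zero. For a bounded common value this is an equilibrium under any information, and its price is zero. The mechanisms known to extract almost all of a common value in every equilibrium look quite different~\cite{du,brooksdu,bdz}. They are not truthful for private values, and they are tuned to the prior or to the range of the value.

Many common-value assets, such as firms, are sold in two rounds. Zhong, Yan, Wang, Huang and Zhong~\cite{zhong} proposed a model of such sales with three parameters: $\theta$ bidders have a chance to reach the second round, $\alpha$ reach it, and $\beta$ have a chance to win it. They conjectured that revenue improves with $\theta$. With private values, the lotteries in a truthful two-round auction can only lower the price below the second-highest value. We ask what they do when the value is common.

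One might expect the low-price equilibria to survive, since the second round is an ordinary uniform-price auction. We show that, for the uniform and secret lottery, the answer is governed by one number,
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{\beta(\alpha-\beta)(\theta-\alpha)}{\alpha(\theta-1)}.
\end{equation}
Call the expected value minus the expected revenue the \emph{loss}, and consider $\theta$ bidders with real bids. For values in $[0,1]$, the worst-case loss is $\Theta(1/(1+\sigma))$, uniformly over all $1\le\beta<\alpha\le\theta$. For every prior with finite mean, the worst-case loss is nonincreasing in $\theta$. This proves a common-value form of the conjecture and determines the order of the loss. The upper bound on the loss also holds with more than $\theta$ bidders.

We then compare these auctions with all other mechanisms. The single choice $\alpha=\theta/2$, $\beta=\theta/4$ has the optimal worst-case loss for every prior with finite mean, up to a constant factor and an exponentially small fraction of the mean. For a bounded, nondegenerate prior, the factor is asymptotically at most $4$.

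The same lottery makes prices informative. Suppose that the value lies in $[0,1]$ and that the bidders hold bounded, conditionally independent signals whose common mean is continuous and strictly increasing in the value. If $\sigma\to\infty$, the price converges to the value in every equilibrium, whatever additional information the bidders have.

\subsection{Related Work}

Perry, Wolfstetter and Zamir~\cite{pwz} showed that a two-round auction with two finalists can match the revenue of the English auction. Ye~\cite{ye} studied shortlisting when entry is costly. Our format belongs to the model of Zhong et al.~\cite{zhong}, who analyze truthfulness and complete-information equilibria with private values. We do not address their conjecture in that setting.

Bergemann, Brooks and Morris~\cite{bbm17} computed the revenue that the first-price auction guarantees over all information structures. For a nondegenerate prior it stays below the expected value as the number $n$ of bidders grows, and no other standard auction in their sense does better~\cite{bbm19}. Zhang~\cite{zhang} obtained the counterparts for coarse equilibria. Du~\cite{du} gave a mechanism whose guarantee tends to the full surplus. Brooks and Du~\cite{brooksdu} found the optimal mechanism for a known prior, with loss of order $1/\sqrt n$. Our benchmark in Lemma~\ref{lem:benchmark} is a variant of their construction with exponential signals.

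The closest work is that of Brooks, Du and Zhang~\cite{bdz}. Their buyers only decide whether to buy, and the seller chooses a price as a function of the number of orders. They show that the expected price converges to the expected value in all equilibria when price impact vanishes and the pricing rule is asymptotically inelastic. Our revenue bound rests on the same economic force. Here, however, the price is one of the bids, so the seller chooses no scale, the value may be unbounded, and the auction is truthful. Bids at intermediate levels also give the extra equilibrium constraints that we use to show convergence of the price itself.

Pesendorfer and Swinkels~\cite{ps} studied the symmetric equilibrium of the uniform-price auction, with signals that have monotone and bounded likelihood ratios. They proved that it aggregates information exactly when the numbers of winners and losers both diverge. Siga and Mihm~\cite{sigamihm} characterized the signals for which equilibrium prices can aggregate information. Our result covers every equilibrium. This is impossible without the lottery, because of asymmetric equilibria of the kind noted by Milgrom~\cite{milgrom}. The idea of removing price impact through noise in participation or supply comes from work on efficiency with private values, notably by Swinkels~\cite{swinkels} and Feldman et al.~\cite{feldman}.

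\subsection{Organization}
Section~\ref{sec:model} defines the auctions and collects the tools. Section~\ref{sec:condition} proves the necessary and sufficient condition for full surplus extraction, stated in Theorem~\ref{thm:main}. Section~\ref{sec:large} compares the revenue with that of arbitrary mechanisms and proves information aggregation.

\section{Two-round Auctions}\label{sec:model}

One item is sold to $n$ risk-neutral bidders. It is worth the same amount $v\ge0$ to all of them. The prior $F$ of $v$ has finite mean, and we write $\bar F(z)=\Pr(v>z)$. Bidder $i$ observes a signal $t_i$. An \emph{information structure} is any joint law of $(v,t_1,\dots,t_n)$ under which $v$ has law $F$.

Bids lie in a set $B$. This is either a grid $\{0,\delta,2\delta,\dots\}$ or the half-line $[0,\infty)$, in which case we put $\delta=0$. For integers $1\le\beta<\alpha\le\theta\le n$, the auction $\mathcal M(\theta,\alpha,\beta)$ runs as follows.
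\begin{itemize}
\item In the first round, every bidder submits a sealed bid. The $\theta$ highest bidders are \emph{eligible}. A uniformly random set of $\alpha$ eligible bidders become \emph{finalists}. Each bidder learns only whether it is a finalist.
\item In the second round, every finalist submits a sealed bid no lower than its first bid. Let $s_1\ge\dots\ge s_\alpha$ be these bids. The $\beta$ highest finalists are the \emph{leaders}. A uniformly random leader receives the item and pays $P=s_{\beta+1}$.
\item Ties in each round are broken by an independent, uniformly random priority order. The winner has utility $v-P$, and everyone else has utility zero.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Main notation}
\begin{tabular}{c|l}
\hline
$\theta,\ \alpha,\ \beta$ & numbers of eligible bidders, finalists and leaders\\
\hline
$\Delta=\theta-\alpha$ & number of eligible bidders removed by the lottery\\
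\hline
$\kappa=\alpha-\beta$ & number of finalists who are not leaders\\
\hline
$\sigma$ & amount of noise created by the lottery, defined in \eqref{eq:sigma}\\
\hline
$\varepsilon$ & largest probability that a given set contains exactly $\beta$ finalists\\
\hline
$x\wedge z$ & $\min\{x,z\}$\\
\hline
\end{tabular}
\end{table}

\paragraph{Remark.}
In the notation of~\cite{zhong}, we have $y_1=\dots=y_\theta=\alpha/\theta$ and $x_1=\dots=x_\beta=1/\beta$. With private values, bidding one's value in both rounds is a dominant strategy. Indeed, the second round is truthful, and the rivals of an eligible bidder do not depend on its first bid. If a truthful bid is not eligible, all those rivals have already bid at least the bidder's value, so becoming eligible cannot help.

\subsection{Design Space for the First Round}

List the eligible bidders in any order fixed before the lottery. Let $X_N$ be the number of finalists among the first $N$, and let $J_r$ be the position of the $r$-th finalist. Then
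\begin{equation}\label{eq:J}
\Pr(J_r=N)=\binom{N-1}{r-1}\binom{\theta-N}{\alpha-r}\Big/\binom{\theta}{\alpha}.
\end{equation}
The variable $X_N$ is hypergeometric, with mean $\mu=N\alpha/\theta$ and variance $\mu(\alpha-\mu)\Delta/(\alpha(\theta-1))$. This expression is $1$-Lipschitz in $\mu\in[0,\alpha]$, and it equals $\sigma^2$ at $\mu=\beta$ and at $\mu=\kappa$. Hence
\begin{equation}\label{eq:var}
|\Var X_N-\sigma^2|\le\min\{|\mu-\beta|,\ |\mu-\kappa|\}.
\end{equation}

Put
\[
a_N=\Pr(X_N\ge\beta),\qquad c_N=\Pr(X_N\ge\beta+1),\qquad \varepsilon=\max_N\Pr(X_N=\beta).
\]
As $N$ runs from $\beta-1$ to $\beta+\Delta$, the number $a_N$ increases strictly from $0$ to $1$. Let $T:[0,1]\to[0,1]$ be the piecewise linear function through the points $(a_N,c_N)$ for these $N$. By \eqref{eq:J}, its slope on $(a_{N-1},a_N)$ is
\begin{equation}\label{eq:slope}
\frac{\Pr(J_{\beta+1}=N)}{\Pr(J_\beta=N)}=\frac{\kappa}{\beta}\cdot\frac{N-\beta}{\beta+\Delta+1-N}.
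\end{equation}
These slopes are nonnegative and increasing. So $T$ is convex and nondecreasing, with $T(0)=0$. For every other $N$, the point $(a_N,c_N)$ is $(0,0)$ or $(1,1)$. Therefore
\begin{equation}\label{eq:epi}
c_N\ge T(a_N)\qquad\text{for all }0\le N\le\theta.
\end{equation}
Finally, let $\ell(p)=p-T(p)$. Since $a_N-c_N=\Pr(X_N=\beta)$, we have $0\le\ell(p)\le\min\{p,\varepsilon\}$.

\subsection{Preliminary}

A strategy maps a signal, possibly at random, to a first bid and a planned second bid.

\begin{definition}[Equilibrium and loss]
A strategy profile is a (Bayes--Nash) equilibrium if no bidder has a strategy with higher expected utility. Its loss is $\E v-\E P$. For $n=\theta$ and $\delta=0$, let $L(\theta,\alpha,\beta;F)$ be the supremum of the loss over all information structures with prior $F$ and all their equilibria.
\end{definition}

Bidding zero in both rounds gives nonnegative utility. The loss is the sum of the bidders' utilities, so it is nonnegative in equilibrium.

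We allow grids because they ensure that equilibria exist when $n=\theta$ and the signal sets are finite. To see this, fix the first bids at zero and cap the second bids at a grid point above every $\E[v\mid t_1,\dots,t_n]$. This finite game has an equilibrium. A bid above the cap only adds wins at an unprofitable price, and a positive first bid does not affect the lottery. So the profile is also an equilibrium of the auction.

We use the following known facts. Here $\varphi$ and $\Phi$ are the standard normal density and distribution function.

\begin{lemma}[Bernoulli sums]\label{lem:bern}
Every hypergeometric variable is distributed as a sum of independent Bernoulli variables. If $Z$ is any such sum, with standard deviation $\tau$, then for every integer $j$:
\begin{enumerate}
\item $\tau\Pr(Z=j)\le1$;
\item $\Pr(Z=j)\ge\min\{\Pr(Z\ge j),\Pr(Z\le j)\}/\sqrt{1+12\tau^2}$;
\item $\tau\Pr(Z=j)-\varphi((j-\E Z)/\tau)\to0$ uniformly as $\tau\to\infty$.
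\end{enumerate}
\end{lemma}
\begin{proof}
The first assertion and part 3 can be found in~\cite{pitman}. The law of $Z$ is log-concave, so its largest atom $M$ satisfies $(1+12\tau^2)^{-1/2}\le M\le2(1+4\tau^2)^{-1/2}$ by~\cite{bmm}. This gives part 1. Log-concavity also makes $\Pr(Z=j)/\Pr(Z\ge j)$ nondecreasing on the support. Thus $\Pr(Z=j)\ge M\Pr(Z\ge j)$ at and above a mode. The case below a mode is symmetric, which gives part 2.
\end{proof}

\section{Full-surplus condition for two-round auctions}\label{sec:condition}

We now determine which of the auctions $\mathcal M(\theta,\alpha,\beta)$ have a small loss in every equilibrium.

\begin{theorem}\label{thm:main}
Let $1\le\beta<\alpha\le\theta$.
\begin{enumerate}
\item For every $n\ge\theta$, every prior with finite mean, every information structure and every equilibrium,
\begin{equation}\label{eq:main}
\E v-\E P\le\int_0^\infty\ell(\bar F(z))\,dz+\delta .
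\end{equation}
Moreover, $\varepsilon\le\sqrt6/\sigma$ when $\sigma>0$. In particular, if $v\in[0,1]$, the loss is at most $\sqrt6/\sigma+\delta$.
\item If $F$ is uniform on $\{0,1\}$, then
\[
L(\theta,\alpha,\beta;F)\ge\frac1{896\,(\sigma+16)}.
\]
\item For every prior with finite mean, $L(\theta+1,\alpha,\beta;F)\le L(\theta,\alpha,\beta;F)$.
\end{enumerate}
Consequently, along a sequence of designs, $L(\theta,\alpha,\beta;F)\to0$ for every prior with finite mean if and only if $\sigma\to\infty$.
\end{theorem}

The last assertion follows from parts 1 and 2, using $\ell(p)\le\min\{p,\varepsilon\}$ and dominated convergence. It shows that both rounds must be random. Without the first-round lottery we have $\sigma=0$. With a second-price final round we have $\beta=1$, and so $\sigma<1$.

Part 3 has a short proof. Take an equilibrium with $\theta+1$ bidders. Assign $\theta$ of them to $\theta$ seats uniformly at random. Give each seat the identity and signal of its occupant, and let it use that bidder's strategy. Given its own identity, a finalist still faces a uniformly random set of $\alpha-1$ of the other original bidders. Its incentives are therefore unchanged. This is an equilibrium with $\theta$ bidders and the same loss.

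Part 1 begins with a constraint on the lowest leading bid.

\begin{lemma}[No profitable entry]\label{lem:entry}
In every equilibrium, $\E[s_\beta\wedge z]\ge\E[v\wedge z]$ for all $z\in B$.
\end{lemma}
\begin{proof}
Let $I\in\{0,1\}$ indicate whether a bid $z$ beats a bid $c$. However ties are resolved,
\begin{equation}\label{eq:beat}
(v-c)I\ge v\wedge z-c\wedge z.
\end{equation}
Indeed, if $I=1$ then $c\wedge z=c$, and if $I=0$ then $c\wedge z=z$.

Let bidder $i$ keep its first bid and raise its second bid to $z$ whenever that bid is lower. The set of finalists does not change. If $i$ was a leader or was not a finalist, its utility does not change either. Otherwise, $i$ becomes a leader exactly when it beats the lowest leader, and the price is then $s_\beta$. By \eqref{eq:beat}, it gains at least $(v\wedge z-s_\beta\wedge z)/\beta$.

In every outcome exactly $\kappa$ bidders are in this last case. Summing the equilibrium conditions over all bidders gives $(\kappa/\beta)\,\E[v\wedge z-s_\beta\wedge z]\le0$.
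\end{proof}

Let $v^\delta$ be $v$ rounded down to $B$. Between consecutive grid points, both $\E[s_\beta\wedge z]$ and $\E[v^\delta\wedge z]$ are affine in $z$. So Lemma~\ref{lem:entry} gives
\begin{equation}\label{eq:icv}
\E[s_\beta\wedge z]\ge\E[v^\delta\wedge z]\qquad\text{for all real }z\ge0.
\end{equation}
The seller receives $s_{\beta+1}$ rather than $s_\beta$. The role of the lottery is to keep these two bids close.

\subsection{Sufficiency}

Fix $z\ge0$, and condition on the eligible set and all planned bids. Suppose that $N$ eligible bidders plan to bid above $z$. Then $s_\beta>z$ with probability $a_N$, and $P>z$ with probability $c_N$. By \eqref{eq:epi} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Pr(P>z)\ge T\big(\Pr(s_\beta>z)\big).
\end{equation}

We combine this with \eqref{eq:icv} by a standard property of Yaari's dual utility~\cite{yaari}. The function $T$ is a nonnegative combination of functions $p\mapsto(p-a)^+$ with $a\ge0$. For any random variable $Y\ge0$, the tail $\Pr(Y>z)$ is nonincreasing, so
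\[
\int_0^\infty\big(\Pr(Y>z)-a\big)^+dz=\sup_{z\ge0}\big(\E[Y\wedge z]-az\big).
\]
By \eqref{eq:icv}, this quantity is at least as large for $Y=s_\beta$ as for $Y=v^\delta$. Hence
\[
\E P\ge\int_0^\infty T\big(\Pr(s_\beta>z)\big)dz\ge\int_0^\infty T\big(\Pr(v^\delta>z)\big)dz\ge\int_0^\infty T(\bar F(z))\,dz-\delta.
\]
The last step uses $\Pr(v^\delta>z)\ge\bar F(z+\delta)$ and $T\le1$. This proves \eqref{eq:main}.

It remains to bound $\varepsilon$. Let $\mu=\E X_N$. If $|\mu-\beta|\le\sigma^2/2$, then $\Var X_N\ge\sigma^2/2$ by \eqref{eq:var}, and Lemma~\ref{lem:bern} gives $\Pr(X_N=\beta)\le\sqrt2/\sigma$. Otherwise $\Var X_N\le3|\mu-\beta|$, and Chebyshev's inequality gives
\[
\Pr(X_N=\beta)\le\min\{1,\ 6/\sigma^2\}\le\sqrt6/\sigma.
\]
This proves part 1.

\subsection{Necessity}

Let $n=\theta$ and $\delta=0$, and let $v$ be uniform on $\{0,1\}$. Write $\Pr_\omega$ for probability given $v=\omega$. If $v=1$, each bidder is independently \emph{informed} of this with probability $\rho\in(0,1)$. If $v=0$, nobody is informed. We choose $\rho$ later.

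Let $Z_j$ be the number of uninformed finalists among bidders $1,\dots,j$. Let $K$ be the least $j$ with $Z_j=\kappa+1$, and put $K=\infty$ if there is none. Define
\[
q_j=0\quad(j\le\kappa),\qquad q_j=\Pr(v=1\mid K=j)\quad(\kappa<j\le\theta),\qquad q_\infty=1.
\]
The conditioning events have positive probability, because they can occur when $v=1$. In our equilibrium all first bids are zero. In the second round an informed bidder bids $1$, and an uninformed bidder $j$ bids $q_j$.

\paragraph{The bids are nondecreasing in the index.}
When $v=0$ we have $K=J_{\kappa+1}$. When $v=1$, the $(\kappa+1)$-th uninformed finalist is the $r$-th finalist for a random $r$ that is independent of the lottery. So for finite $j$, the probability $\Pr_1(K=j)$ is a fixed nonnegative combination of the numbers $\Pr(J_r=j)$ with $\kappa+1\le r\le\alpha$. For $\kappa+1\le j\le\kappa+1+\Delta$, formula \eqref{eq:J} gives
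\[
\frac{\Pr(J_r=j)}{\Pr(J_{\kappa+1}=j)}=\frac{\binom{j-1}{r-1}}{\binom{j-1}{\kappa}}\cdot\frac{\binom{\theta-j}{\alpha-r}}{\binom{\theta-j}{\alpha-\kappa-1}}.
\]
Both factors are nondecreasing in $j$. For larger $j$ we have $\Pr_0(K=j)=0$, so $q_j=1$. Thus $q_1\le\dots\le q_\theta$.

\paragraph{The bids form an equilibrium.}
For a finalist $i$, call the $\kappa$-th lowest of the other finalists its \emph{critical rival}. Bidder $i$ is a leader exactly when it beats this rival, and the price is then that rival's bid. So bidding $1$ is optimal for an informed bidder.

Fix two bidders and a set of $N$ others. Let $f_\omega(N)$ be the probability, given $v=\omega$, that the two are uninformed finalists and that exactly $\kappa-1$ of the $N$ are uninformed finalists. By symmetry, this does not depend on the bidders chosen. Counting the uninformed finalists below $j$ gives $\kappa\Pr_\omega(K=j)=(j-1)f_\omega(j-2)$. Hence
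\begin{equation}\label{eq:indiff}
f_1(j-2)(1-q_j)=f_0(j-2)\,q_j\qquad(2\le j\le\theta),
\end{equation}
where both sides vanish for $j\le\kappa$.

Now fix bidder $i$. For $j\ne i$, let $E_j$ be the event that $i$ is an uninformed finalist and that $j$ is the $\kappa$-th, by index, of the other uninformed finalists. Given $v=\omega$, this event has probability $f_\omega(j-2)$ if $j>i$, and $f_\omega(j-1)$ if $j<i$. Put $G_j=\E[(v-q_j)\one_{E_j}]$. By \eqref{eq:indiff},
\[
G_j=0\quad(j>i),\qquad G_j=\tfrac12\big(f_0(j-1)+f_1(j-1)\big)(q_{j+1}-q_j)\ge0\quad(j<i).
\]
If $q_j=1$, then \eqref{eq:indiff} and monotonicity also give $\Pr_0(E_j)=0$. So a critical bid of $1$ occurs only when $v=1$, and it contributes nothing to utility.

Rivals with the same $q_j<1$ are exchangeable. After conditioning on the priority order, we may therefore rename them so that their priority increases with their index. Among the rivals with $q_j<1$, any bid of $i$ then beats the uninformed ones up to some index. That index does not depend on the value, the rivals' signals or the lottery. Thus the bid earns $1/\beta$ times a partial sum of the $G_j$. The bid $q_i$ collects every positive term, because $G_j>0$ implies $q_j<q_{j+1}\le q_i$. So $q_i$ is optimal.

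\paragraph{The loss is large.}
The bid $s_\beta$ is the $(\kappa+1)$-th lowest final bid. Thus $s_\beta=q_K=\E[v\mid K]$, and $\E s_\beta=\E v$. For $z\in[0,1)$, let $j(z)$ be the largest $j\le\theta$ with $q_j\le z$. Exactly $Z_{j(z)}$ finalists bid at most $z$, so
\begin{equation}\label{eq:lossint}
\E v-\E P=\E[s_\beta-s_{\beta+1}]=\int_0^1\Pr\big(Z_{j(z)}=\kappa\big)\,dz.
\end{equation}
The total variation distance between the laws of $K$ given $v=0$ and given $v=1$ is continuous in $\rho$. It is $0$ at $\rho=0$ and $1$ at $\rho=1$. Choose $\rho$ so that it equals $1/2$.

Given $v=0$, the variable $Z_j$ equals $X_j$. Given $v=1$, each unit of $X_j$ is kept independently with probability $1-\rho$. In both states $Z_j$ is therefore distributed as a sum of independent Bernoulli variables. With $\mu=\E X_j$, its mean and variance given $v=1$ are
\begin{equation}\label{eq:thin}
(1-\rho)\mu\qquad\text{and}\qquad(1-\rho)^2\Var X_j+\rho(1-\rho)\mu .
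\end{equation}

We first bound $\rho\kappa$. Let $j$ be least with $\Pr_0(K\le j)\ge3/4$, and let $\tau_0$ and $\tau_1$ be the standard deviations of $Z_j$ in the two states. Then $\Pr(X_j\ge\kappa+1)\ge3/4$, and
\[
\Pr(X_j\le\kappa+1)\ge\Pr(X_{j-1}\le\kappa)>1/4.
\]
Chebyshev's inequality gives $|\mu-\kappa-1|\le2\tau_0$. By \eqref{eq:var} we get $\tau_0^2\le\sigma^2+1+2\tau_0$, so $\tau_0\le\sigma+3$.

By the choice of $\rho$, we also have $\Pr_1(Z_j\ge\kappa+1)\ge1/4$. Hence $\kappa+1\le(1-\rho)\mu+2\tau_1$. Since $\tau_1\le\tau_0+\sqrt{\rho\mu}$,
\[
\rho\mu\le2\tau_0+2\tau_1\le4\tau_0+2\sqrt{\rho\mu}\le4\tau_0+\tfrac12\rho\mu+2.
\]
So $\rho\mu\le8\tau_0+4$, and
\begin{equation}\label{eq:rhokappa}
\rho\kappa\le\rho\mu+2\tau_0\le10\sigma+34 .
\end{equation}

Next fix $z\in[1/2,9/16]$. Put $Z=Z_{j(z)}$ and $A=\{q_K>z\}=\{Z\le\kappa\}$. The choice of $\rho$ gives $\E|q_K-\frac12|=\frac14$. As $\E q_K=\frac12$, both $\E(q_K-\frac12)^+$ and $\E(\frac12-q_K)^+$ equal $\frac18$. It follows that $\Pr(A)\ge\frac18$ and $\Pr(A^c)\ge\frac14$. Since $q_K>\frac12$ on $A$, we have $\Pr_1(A)\ge\Pr_0(A)$. Together with the choice of $\rho$, this yields
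\[
\Pr\nolimits_1(A)\ge\tfrac18,\qquad\Pr\nolimits_0(A^c)\ge\tfrac14,\qquad\Pr\nolimits_0(A)+\Pr\nolimits_1(A^c)\ge\tfrac12 .
\]
So in at least one state $\omega$, both $A$ and $A^c$ have probability at least $1/8$.

Let $m$ and $\tau$ be the mean and standard deviation of $Z$ in that state. Chebyshev's inequality gives $|m-\kappa|\le3\tau$. We claim that
\[
\tau^2\le\sigma^2+2\rho\kappa+2|m-\kappa|.
\]
For $\omega=0$ this follows from \eqref{eq:var}. For $\omega=1$ it follows from \eqref{eq:var} and \eqref{eq:thin}, because with $\mu=\E X_{j(z)}$, both $(1-\rho)|\mu-\kappa|$ and $\rho m$ are at most $|m-\kappa|+\rho\kappa$. By \eqref{eq:rhokappa},
\[
\tau\le6+\sqrt{\sigma^2+20\sigma+68}\le\sigma+16.
\]
Lemma~\ref{lem:bern} now gives $\Pr_\omega(Z=\kappa)\ge1/(28(\sigma+16))$. Each state has probability $1/2$, and $z$ ranges over an interval of length $1/16$. So \eqref{eq:lossint} is at least $1/(896(\sigma+16))$.

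This proves part 2, and with it Theorem~\ref{thm:main}. \qed

\section{Nash Equilibria of Large Two-round Auctions}\label{sec:large}

We now ask how the revenue compares with that of other mechanisms, and how close the realized price is to the realized value. Throughout this section $n=\theta$.

\paragraph{Auction Mode}
Following~\cite{zhong}, we call the pair $(\Delta,\beta)$ the mode of the auction and write it as $\mathcal N_{\Delta,\beta}$. The \emph{balanced} auction is $\mathcal M(4k,2k,k)$, of mode $\mathcal N_{2k,k}$. It admits half of the bidders and sells at a median final bid. It has $\sigma^2=k^2/(4k-1)\ge\theta/16$.

\subsection{Revenue of the balanced auction}

By a \emph{mechanism} we mean any game, with any number of rounds, that determines payments and gives the item to at most one bidder. Each bidder must have a strategy under which it pays nothing. We consider equilibria with integrable payments, and the loss is again $\E v$ minus the expected revenue. The mechanism may depend on the prior and on the information structure.

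Let $\Gamma$ be a sum of $\theta+1$ independent exponential variables of mean one. For $0<p<1$, define $\zeta(p)$ by $\Pr(\Gamma>\zeta(p))=p$. Let
\[
\psi(p)=\frac{\zeta(p)^\theta e^{-\zeta(p)}}{\theta!}
\]
be the density of $\Gamma$ at that point, and put $\psi(0)=\psi(1)=0$. Our benchmark is
\[
\Lambda_\theta(F)=\int_0^\infty\psi(\bar F(z))\,dz.
\]

\begin{theorem}\label{thm:opt}
Let $n=\theta=4k$, and let $F$ have finite mean.
\begin{enumerate}
\item There is an information structure with prior $F$ on which every equilibrium of every mechanism has loss at least $\Lambda_\theta(F)$.
\item On every information structure with prior $F$, every equilibrium of the balanced auction has loss at most
\[
450\,\Lambda_\theta(F)+15e^{-\theta/400}\,\E v+\delta.
\]
\item If $F$ has bounded support and is not a point mass, then $L(4k,2k,k;F)\le(4+o(1))\Lambda_{4k}(F)$ as $k\to\infty$.
\end{enumerate}
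\end{theorem}

We have not tried to optimize the constants in part 2.

\subsubsection{Calculation.}
We need three lemmas. The first proves part 1. It uses the exponential signals of Brooks and Du~\cite{brooksdu}, together with one extra summand that nobody observes.

\begin{lemma}\label{lem:benchmark}
Let $t_1,\dots,t_\theta,\xi$ be independent exponential variables of mean one, and let $S=\sum_it_i$. Put $Q(y)=F^{-1}(\Pr(\Gamma\le y))$ and $v=Q(S+\xi)$, so that $v$ has law $F$. If bidder $i$ observes $t_i$, then every equilibrium of every mechanism has revenue at most $\E v-\Lambda_\theta(F)$.
\end{lemma}
\begin{proof}
Given the signals, the expected value is $w(S)$, where $w(x)=e^x\int_x^\infty Q(y)e^{-y}dy$. The function $w$ is nondecreasing, and $w'=w-Q$ almost everywhere. Let $\pi_i$ be the probability that $i$ receives the item given all signals, and let $U_i$ be its expected utility.

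For $\eta>0$, bidder $i$ can play as type $t_i-\eta$ when $t_i\ge\eta$, and use its strategy of paying nothing otherwise. The exponential law is memoryless, so
\[
U_i\ge e^{-\eta}\Big(U_i+\E\big[(w(S+\eta)-w(S))\pi_i\big]\Big).
\]
Rearrange, divide by $\eta$ and let $\eta\to0$. Fatou's lemma gives $U_i\ge\E[w'(S)\pi_i]$. The revenue is therefore
\[
\sum_i\big(\E[w(S)\pi_i]-U_i\big)\le\E\Big[Q(S)\sum_i\pi_i\Big]\le\E Q(S).
\]
For $p=\bar F(z)\in(0,1)$, we have $\Pr(Q(S)>z)=\Pr(S>\zeta(p))=p-\psi(p)$. The two ends of this equation also agree when $p$ is $0$ or $1$. Integrating over $z$ proves the lemma.
\end{proof}

In the next two lemmas, $0<p<1$, $u=\min\{p,1-p\}$ and $x=\ln(1/u)\ge\ln2$.

\begin{lemma}\label{lem:ell}
In the balanced auction, $\ell(p)\le20u\sqrt{x/\theta}$ for $p\le1/2$, and
\[
\ell(p)\le40u\sqrt{x/\theta}+e^{2-\theta/400}\qquad\text{for }p\ge1/2.
\]
Also, $\ell(1)\le e^{2-\theta/400}$.
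\end{lemma}
\begin{proof}
By \eqref{eq:slope}, the slope of $\ell$ at a point $y\in(a_{N-1},a_N)$ is $(4k+1-2N)/(3k+1-N)$. This is negative for $N>2k$. For $N=2k-d$ with $d\ge0$, it is at most $(2d+1)/k$. Hoeffding's inequality for sampling without replacement~\cite{hoeffding} gives
\[
y<a_N=\Pr\big(X_N\ge\E X_N+d/2\big)\le e^{-d^2/(2N)}\le e^{-d^2/(4k)}.
\]
So $d\le2\sqrt{k\ln(1/y)}$, and $\ell'(y)\le10\sqrt{\ln(e/y)/\theta}$. Integrating and applying Jensen's inequality, we obtain
\begin{equation}\label{eq:ellbound}
\ell(r)\le10r\sqrt{\ln(e^2/r)/\theta}\qquad(0<r\le1).
\end{equation}
Since $\ln(e^2/u)=2+x\le4x$, the first claim follows.

Now let $1/2\le p\le1$, $u=1-p$ and $r=1-T(p)$. Then $r\ge u$, and $r>0$ because $T(1)<1$. The variable $X_{\theta-N}$ has the law of $2k-X_N$. So the affine map $(a,c)\mapsto(1-c,1-a)$ permutes the points $(a_N,c_N)$. By \eqref{eq:epi} and convexity, it sends each point on the graph of $T$ to a point on or above that graph. Thus $u\ge T(r)$, and
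\[
\ell(p)=r-u\le\ell(r).
\]
If $\ln(e^2/r)>\theta/400$, then $\ell(p)\le r<e^{2-\theta/400}$. Otherwise \eqref{eq:ellbound} gives $r-u\le r/2$, so $u\le r\le2u$. In particular $p<1$, and \eqref{eq:ellbound} gives $\ell(p)\le20u\sqrt{\ln(e^2/u)/\theta}\le40u\sqrt{x/\theta}$.
\end{proof}

\begin{lemma}\label{lem:psi}
Let $m=\theta+1\ge5$. Then $\psi(p)\ge\frac u{10}\min\{1,\sqrt{x/m}\}$ for $p\le1/2$, and $\psi(p)\ge\frac u{10}\sqrt{x/m}$ for $p\ge1/2$.
\end{lemma}
\begin{proof}
We have $\zeta'=-1/\psi$ and $\psi'=1-\theta/\zeta$, so $\psi$ is concave. For $p\le1/2$, concavity gives $\psi(y)\le y\psi(p)/p$ for $y\ge p$. Hence
\[
\zeta(p)-\zeta(3/4)=\int_p^{3/4}\frac{dy}{\psi(y)}\ge\frac u{\psi(p)}\ln\frac3{4u}\ge\frac{ux}{2\psi(p)}.
\]
For $p\ge1/2$, the same argument from the other end gives $\zeta(1/4)-\zeta(p)\ge ux/(2\psi(p))$.

The standard Gamma tail bounds~\cite[Section 2.4]{blm} state that, for $y>0$,
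\[
\Pr\big(\Gamma\ge m+\sqrt{2my}+y\big)\le e^{-y},\qquad\Pr\big(\Gamma\le m-\sqrt{2my}\big)\le e^{-y}.
\]
Apply them with $y=x$ and $y=\ln4$, noting that $\ln4\le2x$ and $\ln4\le\sqrt{mx}$. In the first case they give $\zeta(p)-\zeta(3/4)\le5\max\{\sqrt{mx},x\}$. In the second they give $\zeta(1/4)-\zeta(p)\le5\sqrt{mx}$. Both claims follow.
\end{proof}

\subsubsection{Analysis.}
We have $\ell(p)\le p$ and $\theta+1\le5\theta/4$. So Lemmas~\ref{lem:ell} and~\ref{lem:psi} give
\[
\ell(p)\le450\,\psi(p)+15e^{-\theta/400}p\qquad(0\le p\le1).
\]
Substituting this in \eqref{eq:main} proves part 2.

For part 3, take $N=2k+O(\sqrt k)$. By \eqref{eq:var}, $\Var X_N\sim\sigma^2\sim\theta/16$. Put $y=(N/2-k)/\sigma$. Lemma~\ref{lem:bern} and the central limit theorem give $a_N=\Phi(y)+o(1)$ and $\sigma\ell(a_N)=\varphi(y)+o(1)$. For $\Gamma$, Stirling's formula gives the corresponding normal approximation. Thus for fixed $0<p<1$,
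\[
\sqrt\theta\,\ell(p)\to4\varphi(\Phi^{-1}(p)),\qquad\sqrt\theta\,\psi(p)\to\varphi(\Phi^{-1}(p)).
\]
At $p=0$ and $p=1$ both limits are zero. Let $I(F)=\int_0^\infty\varphi(\Phi^{-1}(\bar F(z)))\,dz$, which is positive and finite under the assumptions of part 3. Since $\sqrt\theta\,\ell\le4\sqrt6$ and the support is bounded, dominated convergence shows that $\sqrt\theta\int\ell(\bar F(z))\,dz\to4I(F)$. Fatou's lemma gives $\liminf\sqrt\theta\,\Lambda_\theta(F)\ge I(F)$. This proves Theorem~\ref{thm:opt}. \qed

\subsection{Prices in Nash equilibria}

A correct expected price need not be informative, since a constant price $\E v$ is also correct on average. The next theorem shows that the equilibrium price tracks the value whenever some poll of the bidders would. The seller does not need to know which poll. We write $\|Y\|=(\E Y^2)^{1/2}$.

\begin{theorem}\label{thm:agg}
Consider any $\mathcal M(\theta,\alpha,\beta)$ with $n=\theta$ and $1\in B$, and any information structure with $v\in[0,1]$. Let $g_i(t_i)\in[0,1]$ be any statistics of the signals, and let $\bar g=\frac1\theta\sum_ig_i(t_i)$. Let $h:[0,1]\to[0,1]$ be continuous, with $h(z')-h(z)\ge\gamma(z'-z)$ for all $z'>z$, where $\gamma>0$. Then every equilibrium satisfies
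\[
\E|P-v|\le\frac2\gamma\Big(\|\bar g-h(v)\|+\frac1{2\sqrt\alpha}\Big)+2\sqrt{\frac{\varepsilon+\delta}\gamma}+2(\varepsilon+\delta).
\]
\end{theorem}

\begin{corollary}\label{cor:agg}
Fix a continuous, strictly increasing $h:[0,1]\to[0,1]$. Let $n=\theta$, $1\in B$ and $v\in[0,1]$. Suppose that each bidder $i$ knows a number $g_i\in[0,1]$, and that given $v$ these numbers are independent with mean $h(v)$. If $\sigma\to\infty$ and $\delta\to0$, then $\E|P-v|\to0$. The convergence is uniform over priors, over any additional information of the bidders, and over equilibria.
\end{corollary}

\subsubsection{Calculation.}
Put
\[
Y=s_\beta\wedge1,\qquad D=v-Y,\qquad\eta=\varepsilon+\delta,\qquad\lambda=\|\bar g-h(v)\|+\frac1{2\sqrt\alpha}.
\]
Integrating \eqref{eq:jensen} over $[0,1]$ gives $\E[Y-P\wedge1]\le\varepsilon$. We also have $\E P\le\E v$, and \eqref{eq:icv} gives $\E Y\ge\E v-\delta$. Hence $\E(P-1)^+=\E P-\E[P\wedge1]\le\eta$, and
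\begin{equation}\label{eq:facts}
\E v-\E P\le\eta,\qquad\E D\ge-\varepsilon,\qquad\E|P-v|\le\E|D|+2\eta.
\end{equation}

The first lemma says that the poll cannot predict underpricing.

\begin{lemma}\label{lem:poll}
$\E[h(v)D]\le\eta+\lambda\|D\|$.
\end{lemma}
\begin{proof}
Let bidder $i$ bid zero in the first round. In the second round, let it bid $1$ with probability $g_i(t_i)$ and zero otherwise. As $n=\theta$, the finalists are unchanged. The bid zero earns at least zero. The $\beta$-th highest bid of the other finalists is at most the equilibrium bid $s_\beta$. So by \eqref{eq:beat}, the bid $1$ earns at least $D/\beta$ whenever $i$ is a finalist.

Let $\hat g$ be the average of $g_i(t_i)$ over the finalists. Summing the equilibrium conditions gives
\[
\frac\alpha\beta\,\E[\hat gD]\le\E v-\E P\le\eta,
\]
so $\E[\hat gD]\le\eta$. The finalists are a uniform sample without replacement, so $\|\hat g-\bar g\|\le1/(2\sqrt\alpha)$. Thus $\|h(v)-\hat g\|\le\lambda$, and the Cauchy--Schwarz inequality completes the proof.
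\end{proof}

The second lemma says that any substantial pricing error would be predictable. Define
\[
R(z)=\begin{cases}(Y-z)^+&\text{if }v\le z,\\(z-Y)^+&\text{if }v>z.\end{cases}
\]
This equals $|Y-z|$ for $z$ strictly between $v$ and $Y$, and it vanishes outside the closed interval between them.

\begin{lemma}\label{lem:breg}
For every continuous nondecreasing $h:[0,1]\to[0,1]$,
\[
\E\int_0^1R(z)\,dh(z)\le\E[h(v)D]+\eta.
\]
\end{lemma}
\begin{proof}
For each $z\in[0,1]$, we have the identity $v\wedge z-Y\wedge z=D\,\one\{v\le z\}+R(z)$. By \eqref{eq:icv}, the left side has expectation at most $\delta$. Integrating against $dh$, whose total mass is at most one, gives
\[
\E\big[D\,(h(1)-h(v))\big]+\E\int_0^1R\,dh\le\delta.
\]
Finally, $h(1)\E D\ge-\varepsilon$ by \eqref{eq:facts}.
\end{proof}

\subsubsection{Analysis.}
Neither lemma uses the lower bound on the slope of $h$. Together they give
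\begin{equation}\label{eq:key}
\E\int_0^1R\,dh\le2\eta+\lambda\|D\|.
\end{equation}
Under the assumption of Theorem~\ref{thm:agg}, we have $\int_0^1R\,dh\ge\gamma\int_0^1R(z)\,dz=\gamma D^2/2$. So $\frac\gamma2\|D\|^2\le2\eta+\lambda\|D\|$, which implies
\[
\|D\|\le\frac{2\lambda}\gamma+2\sqrt{\frac\eta\gamma}.
\]
With \eqref{eq:facts}, this proves Theorem~\ref{thm:agg}.

For Corollary~\ref{cor:agg}, conditional independence gives $\|\bar g-h(v)\|\le1/(2\sqrt\theta)$. Since $\sigma^2\le\alpha$, both $\lambda$ and $\eta$ tend to zero. Fix $0<d\le1$. If $|D|\ge d$, then $R\ge d/2$ on an interval of length $d/2$, so
\[
\int_0^1R\,dh\ge\frac d2\min_{0\le z\le1-d/2}\big(h(z+d/2)-h(z)\big)>0.
\]
As $|D|\le1$, inequality \eqref{eq:key} forces $\Pr(|D|\ge d)\to0$ uniformly. Hence $\E|D|\to0$, and \eqref{eq:facts} proves the corollary. \qed

The lottery cannot be dropped. If $\theta=\alpha$, let $\beta$ bidders bid $1$ and the others bid zero. This is an equilibrium with price zero under every information structure with $v\in[0,1]$. On the other hand, very little randomness is needed. When $\beta=\lfloor\alpha/2\rfloor$ and $\alpha\to\infty$, we have $\sigma\to\infty$ as soon as the number $\Delta$ of excluded bidders tends to infinity, however slowly.

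\section{Remarks and Future Work}

The revenue guarantee extends beyond pure common values. Suppose that bidder $i$ has an integrable value $v_i$ with $v_i\ge v$ in every state. Lemma~\ref{lem:entry} only concerns additional wins, and these are now worth more. So \eqref{eq:main} still holds, for example with $v=\min_iv_i$.

When $n=\theta$, first bids do not affect selection, and the contribution of the first round is its lottery. Our proofs need the outcome of that lottery to be hidden from the finalists. A seller who cannot keep it secret may collect second bids from all eligible bidders and draw the finalists afterwards. If nothing else is disclosed, the equilibria are the same.

Several questions remain open. We have proved the lower bound in Theorem~\ref{thm:main} only for $n=\theta$ and real bids. With more bidders, competition for eligibility may reduce the loss. We have not shown that $\sigma\to\infty$ is necessary for information aggregation, and we do not know whether the factor $4$ in Theorem~\ref{thm:opt} is tight. Finally, uniform lotteries cannot make a second-price final round extract the full surplus in every equilibrium. It would be interesting to know whether the untruthful lotteries of~\cite{zhong}, which favor higher first bids, can do so.

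\end{document}
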